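# On the exact price of sub-sampling in *off*-policy temporal difference learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much accuracy is lost in off-policy temporal difference learning with linear function approximation when importance weighting is replaced by sub-sampling. We compute the best possible worst-case approximation factor with and without the weights, both for methods that treat transitions one at a time and for methods that use the whole trajectory. The two versions of TDC compared by Karmakar, Maity and Bhatnagar are exactly optimal in their classes. When their factors are finite, the ratio between them is less than $1/\gamma$, where $\gamma$ is the discount factor. The optimum over all methods without weights is attained by an on-line algorithm of linear complexity that never reads a discarded transition.

## 1 Introduction

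We study the evaluation of a deterministic target policy from one trajectory of a finite Markov decision process that is run under another policy. The TDC algorithm of [2, 3] can be adapted to such data in two ways:

1. by *sub-sampling* (OFFTDC), which keeps a transition only if its action is the target action, or
2. by *importance weighting* (ONTDC), which processes every transition and needs the action probabilities of the behaviour policy.

Karmakar, Maity and Bhatnagar [1] proved that ONTDC converges almost surely, provided that two matrices are non-singular and the iterates stay bounded. They favour it over OFFTDC because it uses all the data, allows randomized target policies, and did much better in their experiments. Convergence was later proved with eligibility traces [4] and without the boundedness assumption [5]. These results do not say how much better the weighted limit is, or whether either limit can be improved.

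The usual measure of quality is the *approximation factor*: the error of the limit divided by the smallest error that the features allow. It can be unbounded off-policy [6], and upper bounds are given in [7, 8, 9]. The closest lower bounds are those of Mou, Pananjady and Wainwright [10] and of Amortila, Jiang and Szepesvári [11], who show that the factor of the TD solution is essentially unavoidable. They do not settle the comparison above, because

1. their $L^2$ error is measured under the law of the data, whereas sub-sampling distorts that law by an unknown function of the state, and
2. they treat independent transitions, whereas an on-line algorithm can link successive ones.

In this work we settle the comparison exactly. Suppose that in every state the behaviour policy takes the target action with probability in $[\ell,u]$, where $\ell<u$. For $\ell>\gamma^2$ the best possible factors are as follows.

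| | one transition at a time | whole trajectory |
|---|---|---|
| with weights | $K_{\rm on}=(1-\gamma^2/\ell)^{-1/2}$, attained by ONTDC | $1$ |
| without weights | $K_{\rm off}$ (Theorem 3.2), attained by OFFTDC | $K_{\rm sub}$ |

Here
$$K_{\rm sub}^2=1+\max_{\ell\le m\le u}\frac{(u-m)(m-\ell)}{m(\sqrt m-\gamma)^2}.$$
For $\ell\le\gamma^2$ the three constants are infinite. In the maximum norm we find the exact price of sub-sampling for all $\ell$ and $u$.

The entry $1$ and the upper bound on $K_{\rm on}$ are standard. The lower bound on $K_{\rm on}$ is a counterpart of [10, 11] with a sharp constant. The main contribution is the second row, which to our knowledge is new. All our lower bounds let the method see the discarded transitions, and the matching upper bounds do not use them. In the worst case, therefore, the whole advantage of importance weighting comes from knowing the weights.

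The algorithm that attains $K_{\rm sub}$ uses a trace that is cut at every non-target action, as in tree backup [12] and Retrace [13]. Unlike theirs, its trace parameter is larger than one.

Another related line of work is off-policy evaluation under unobserved confounding [14, 15]. There too, hidden variables change the action probabilities by a bounded factor, and our examples use this mechanism. Those works compute intervals for the value of a policy and do not study approximation factors.

Section 2 describes the algorithms and the classes of methods. Section 3 contains the theorems and their proofs. Section 4 evaluates the constants, and Section 5 concludes.

## 2 Background and description of the algorithms

Let $(X_n,A_n,R_n,X_{n+1})$ be the trajectory of a finite MDP under a behaviour policy $\pi_b$ with $\pi_b(a|s)>0$ for all $s,a$. The chain $\{X_n\}$ is irreducible, with transition matrix $P_b$ and stationary distribution $\nu$. Given $(X_n,A_n)$, the pair $(R_n,X_{n+1})$ is independent of the past and has a fixed law, and $R_n$ has finite variance. The target policy $\pi$ is deterministic. Except in Section 3.3, the trajectory is stationary and indexed by $n\in\mathbb Z$. We use the following notation:

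- (i) $0<\gamma<1$, and $P$, $r$, $V=r+\gamma PV$ are the transition matrix, expected reward and value function of $\pi$;
- (ii) $\phi:S\to\mathbb R^d$ is the feature map, $\phi_n=\phi(X_n)$, and $E[\phi_0\phi_0^T]$ is non-singular;
- (iii) $V_\theta=\theta^T\phi$ and $\mathcal G=\{V_\theta:\theta\in\mathbb R^d\}$;
- (iv) $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$, and $\Pi$ is the orthogonal projection onto $\mathcal G$;
- (v) $q(s)=\pi_b(\pi(s)|s)$, $I_n=1\{A_n=\pi(X_n)\}$, and $\rho_n=I_n/q(X_n)$ is the importance weight;
- (vi) $\delta_n(\theta)=R_n+\gamma\theta^T\phi_{n+1}-\theta^T\phi_n$;
- (vii) $O_n=(\phi_n,A_n,I_n,R_n,\phi_{n+1})$ is the observation at time $n$.

Fix $\gamma$ and $0<\ell<u\le1$. Let $\mathcal M$ be the class of all such problems, of any size and dimension, with $\ell\le q\le u$. Thus $1/\ell$ bounds the constant $L$ of [1]. Put
$$\sigma(m)=\sqrt{(u-m)(m-\ell)},\qquad \ell\le m\le u.$$
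A random variable $Z\in[\ell,u]$ with mean $m$ has variance at most $\sigma(m)^2$, because $E[(u-Z)(Z-\ell)]\ge0$. Equality holds if $Z\in\{\ell,u\}$.

The ONTDC and OFFTDC solutions, which are the equilibria of the o.d.e.s of the two algorithms, are defined by
$$E[\rho_0\delta_0(\theta_{\rm on})\phi_0]=0,\qquad E[I_0\delta_0(\theta_{\rm off})\phi_0]=0. \tag{1}$$

For $\ell>\gamma^2$ we introduce a third algorithm. Let $m_*$ be a maximizer in
$$T_{\rm sub}=\max_{\ell\le m\le u}\frac{\sigma(m)}{m-\gamma\sqrt m},\qquad\text{and put}\quad c=\frac{m_*}{\ell u}. \tag{2}$$
Then $\ell<m_*<u$, so $1/u<c<1/\ell$. Starting from $e_0=\phi_0$, the iterations are
$$e_n=\phi_n+\gamma c\,I_{n-1}e_{n-1},\qquad \theta_{n+1}=\theta_n+a(n)\,I_n\,\delta_n(\theta_n)\,e_n. \tag{3}$$
We call this algorithm SUBTD. It is off-policy TD(1) with the unknown ratio $1/q(X_n)$ replaced by the constant $c$. It costs $O(d)$ per step. It needs only the retained transitions and one bit saying whether two of them were consecutive. Its solution is defined by
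$$E[I_0\delta_0(\theta_{\rm sub})e_0]=0, \tag{4}$$
where now $e_n=\sum_{k\ge0}(\gamma c)^kI_{n-1}\cdots I_{n-k}\,\phi_{n-k}$ is the stationary trace.

We compare these solutions with arbitrary methods that have unlimited data. A *rule* receives a probability law and returns a function $f:\mathbb R^d\to\mathbb R$, which may be random and non-linear. Its estimate is $\hat V=f\circ\phi$. Its *factor* is the least $K$ such that
$$E\|\hat V-V\|\le K\inf_\theta\|V_\theta-V\|\quad\text{for every problem in }\mathcal M, \tag{5}$$
and is infinite if there is no such $K$. We write

- $K_{\rm on}$ for the infimum of the factors of rules that receive the law of $(O_0,\rho_0)$;
- $K_{\rm off}$ for the infimum when they receive the law of $O_0$;
- $K_{\rm sub}$ for the infimum when they receive the law of $(O_n)_{n\ge0}$.

Consider any algorithm covered by the two time-scale theorem [1, Theorem 3.1] whose increments depend only on the iterates and on $(O_n,\rho_n)$. Its o.d.e.s, and hence its limit, are determined by the law of $(O_0,\rho_0)$. It therefore defines a rule of the first kind, or of the second if it does not use $\rho_n$. Every estimate computed from $(O_n)_{n\ge0}$, with any amount of memory, defines a rule of the third kind.

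With both the weights and the trajectory, the best factor is $1$. Per-decision importance sampling [12] gives
$$\sum_{k\ge0}\gamma^kE[\rho_0\cdots\rho_kR_k\mid\phi_0]=E[V(X_0)\mid\phi_0], \tag{6}$$
which determines $\Pi V$. No smaller factor is possible, as a constant feature shows.

## 3 Optimality proofs for ONTDC, OFFTDC and SUBTD

We first give general conditions under which two problems with opposite value functions produce the same observations. The lower bounds then follow by casting suitable examples into this framework.

### 3.1 Pairs of problems with hidden types

We make the following assumptions.

**(A1)** The states are pairs $(w,i)$ of a *node* $w$ and a *type* $i\in\{1,2\}$. The feature depends only on the node.

**(A2)** There are two actions, *go* and *reset*, and the target action is go. After go from node $w$, the next state has a law $\Gamma_w$ that does not depend on the current type. After reset it has a fixed law $\Gamma_*$, and the reward is $0$. The behaviour chain is irreducible, with $\ell\le q\le u$ and $q<1$.

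**(A3)** A function $V$ is given. Writing $\Gamma_wV$ for its mean under $\Gamma_w$, and $r(w,i)=V(w,i)-\gamma\Gamma_wV$, we have
$$\sum_i\nu(w,i)\,q(w,i)\,r(w,i)=0\quad\text{for every node }w.$$

For statements about whole trajectories we add one more.

**(A4)** For each node, the conditional law of the type given that node is the same under all of the laws $\Gamma_w,\Gamma_*$ that charge the node.

Choose $B>\max|r|$. In the problem $\mathcal P_\pm$, the reward for go at $(w,i)$ takes values in $\{-B,B\}$, has mean $\pm r(w,i)$, and is independent of the next state. The value function of $\mathcal P_\pm$ is $\pm V$.

**Theorem 3.1.** *Under (A1)–(A3), $O_0$ has the same law in $\mathcal P_+$ and $\mathcal P_-$. Under (A1)–(A4) the same is true of $(O_n)_{n\ge0}$, even if the nodes are observed too. A rule that receives the same input in both problems has factor at least $\|V\|/\inf_\theta\|V_\theta-V\|$. This holds for any choice of norm in (5).*

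**Proof.** Condition on the node $w$ of $X_0$. The probability of go is the same in both problems. Given go, the type has law proportional to $\nu(w,i)q(w,i)$. By (A3) the reward then has mean zero, so it is uniform on $\{-B,B\}$. The next state is independent of the reward and has law $\Gamma_w$. Given reset, the two problems agree by definition. This proves the first claim.

Assume (A4). Since $\nu$ is a mixture of the laws $\Gamma_w$ and $\Gamma_*$, the common conditional law of the type is the one under $\nu$. Given everything up to and including $(X_{n-1},A_{n-1},R_{n-1})$, the state $X_n$ is drawn from one of these laws. Hence, given the earlier observations and the nodes up to time $n$, the type of $X_n$ has the common conditional law. The first paragraph therefore applies at every step.

Finally, $\hat V$ has the same law in both problems, and $\|\hat V-V\|+\|\hat V+V\|\ge2\|V\|$. ∎

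### 3.2 The exact approximation factors

For $\ell>\gamma^2$ and $m\in[\ell,u]$, the function $t\mapsto mt-\gamma\sqrt{m(1+t^2)}$ is strictly increasing on $[0,\infty)$. It takes the value $\sigma(m)$ at
$$t(m)=\frac{\sigma(m)+\gamma\sqrt{m-\gamma^2+\sigma(m)^2/m}}{m-\gamma^2}.$$
Put $T_{\rm off}=\max_{\ell\le m\le u}t(m)$ and $T_{\rm on}=t(\ell)=\gamma/\sqrt{\ell-\gamma^2}$.

**Theorem 3.2.**

*(a) If $\ell\le\gamma^2$, then $K_{\rm on}=K_{\rm off}=K_{\rm sub}=\infty$.*

*(b) If $\ell>\gamma^2$, then*
$$K_{\rm on}=\sqrt{1+T_{\rm on}^2},\qquad K_{\rm off}=\sqrt{1+T_{\rm off}^2},\qquad K_{\rm sub}=\sqrt{1+T_{\rm sub}^2}.$$
*The equations (1) and (4) have unique solutions, and these attain the three factors.*

*The lower bounds hold already for problems with $d=1$ and two actions that satisfy the non-singularity assumption of [1].*

**Proof.** Steps 1–3 prove the lower bounds and Steps 4–6 the upper bounds. For the lower bounds we may assume $u<1$. The case $u=1$ follows by letting $u\uparrow1$, since the class grows with $u$ and the formulas are continuous.

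*Step 1: two families of chains.* Let the types have probabilities $p_1,p_2>0$. Let $\xi_1,\xi_2$ satisfy $\sum_ip_i\xi_i=0$ and $\sum_ip_i\xi_i^2=1$, and set $q(w,i)=q_i=m+\sigma\xi_i$. Then
$$\sum_ip_iq_i=m,\qquad\sum_ip_iq_i\xi_i=\sigma. \tag{7}$$
We use two choices of these parameters:

- *constant*: $m=\ell$, $\sigma=0$, $p_i=1/2$ and $\xi_i=\pm1$;
- *extreme*: $\ell<m<u$, $q_1=\ell$, $q_2=u$, $p_1=(u-m)/(u-\ell)$ and $\sigma=\sigma(m)$.

Fix $J\ge1$. Each chain has nodes of depth $|w|=0,\dots,J$ and one further node $\partial$. There is one node of depth $0$, called the root. From the root and from $\partial$, go leads to $(\partial,i)$ with probability $p_i$.

- In the *tree*, the nodes of depth $j$ are the words of length $j$ over $\{1,2\}$. From the node $wi$, go leads to the state $(w,i)$. Let $p(w)$ be the product of the $p_i$ over the letters of $w$.
- In the *path*, there is one node $j$ of each depth. From $j\ge1$, go leads to $(j-1,i)$ with probability $p_i$. Let $p(w)=1$.

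In both, reset leads to the state $(w,i)$ with $|w|=J$ with probability $p(w)p_i$. Both chains satisfy (A2), and the path satisfies (A4). Up to normalization, the stationary distribution is
$$\nu(w,i)=m^{-|w|}p(w)p_i,\qquad \nu(\partial,i)=\frac{m}{1-m}\,p_i.$$
Indeed, a fraction $m$ of the mass of each node takes go, and the total mass that takes reset is $m^{-J}$.

*Step 2: features and values.* Let $\iota=1$ for the tree and $\iota=0$ for the path. For the path we use only the extreme choice, so that $\sigma>0$. Let $T$ satisfy
$$0<mT-\sigma\le\gamma\sqrt{m(T^2+\iota)}. \tag{8}$$
At $\partial$ put $\phi=V=0$. At the root put $\phi=0$ and $V=\xi_i-\sigma/m$. At the other nodes define, by increasing depth,
$$\phi(w)=\frac{\gamma m}{mT-\sigma}\,\Gamma_wV,\qquad V(w,i)=(T-\xi_i)\,\phi(w).$$
By (7), $\sum_ip_iq_iV(w,i)=\gamma m\,\Gamma_wV$ at every node. So (A1) and (A3) hold.

Let $\mathcal E_j=\sum_{|w|=j}m^{-j}p(w)\phi(w)^2$. The number $\mathcal E_1$ does not depend on $J$. It is positive, because $\xi_1\ne\xi_2$ in the tree and $\sigma>0$ in the path. For $1\le j<J$, the recursion and (8) give
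$$\mathcal E_{j+1}=\frac{\gamma^2m(T^2+\iota)}{(mT-\sigma)^2}\,\mathcal E_j\ \ge\ \mathcal E_j. \tag{9}$$
Hence $\Sigma_J=\mathcal E_1+\dots+\mathcal E_J\to\infty$ as $J\to\infty$, and
$$\frac{\|V\|^2}{\|V-T\phi\|^2}=\frac{(1+T^2)\Sigma_J+1+\sigma^2/m^2}{\Sigma_J+1+\sigma^2/m^2}\ \longrightarrow\ 1+T^2. \tag{10}$$

The two matrices assumed non-singular in [1] are here the numbers $\|\phi\|^2>0$ and $\langle\phi,\phi-\gamma P\phi\rangle$. Up to normalization, the second equals
$$\mathcal E_1+\sum_{j=1}^{J-1}\Big(\mathcal E_{j+1}-\frac{\gamma^2T}{mT-\sigma}\,\mathcal E_j\Big).$$
This is positive, since each bracket is non-negative by the equality in (9).

*Step 3: the lower bounds.* We combine (10) with Theorem 3.1.

For $K_{\rm on}$, take the tree with the constant choice. Then $\rho_0=I_0/\ell$ is a function of $O_0$. For $T>0$, condition (8) reads $(\ell-\gamma^2)T^2\le\gamma^2$. It allows $T=T_{\rm on}$ if $\ell>\gamma^2$, and every $T>0$ otherwise.

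Clearly $K_{\rm off}\ge K_{\rm on}$, which covers $\ell\le\gamma^2$. If $\ell>\gamma^2$, take the tree with the extreme choice and $T=t(m)$, and then the supremum over $m$.

For $K_{\rm sub}$, take the path. If $\ell\ge\gamma^2$, then (8) allows $T=\sigma(m)/(m-\gamma\sqrt m)$. The supremum over $m$ is $T_{\rm sub}$ if $\ell>\gamma^2$, and it is infinite if $\ell=\gamma^2$. If $\ell<\gamma^2$, choose $m\le\gamma^2$. Then (8) allows every $T>\sigma/m$.

*Step 4: ONTDC and OFFTDC.* From now on $\ell>\gamma^2$. For any functions $f,g$ on $S$, stationarity and the Cauchy–Schwarz inequality give
$$|\langle qf,Pg\rangle|=|E[I_0f(X_0)g(X_1)]|\le\langle qf,f\rangle^{1/2}\|g\|. \tag{11}$$
For $0\ne h\in\mathcal G$ put $m_h=\langle qh,h\rangle/\|h\|^2\in[\ell,u]$. Taking $f=h/q$ and $f=h$ in (11), we get
$$|\langle h,Pg\rangle|\le\ell^{-1/2}\|h\|\|g\|,\qquad|\langle qh,Pg\rangle|\le\sqrt{m_h}\,\|h\|\|g\|. \tag{12}$$
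With $g=V_\theta-V$, the two equations in (1) say, respectively, that
$$\langle h,g-\gamma Pg\rangle=0,\qquad\langle qh,g-\gamma Pg\rangle=0\qquad\text{for all }h\in\mathcal G.$$
By (12) both bilinear forms are positive definite on $\mathcal G$, so the solutions exist and are unique.

Write $g=h-\varepsilon$, with $h=V_\theta-\Pi V$ and $\varepsilon=V-\Pi V$. Then $h\perp\varepsilon$, so $\|g\|^2=\|h\|^2+\|\varepsilon\|^2$. It suffices to show that $\|h\|\le T\|\varepsilon\|$ for the relevant $T$, and we may assume $h\ne0$.

For ONTDC,
$$\|h\|^2=\langle h,g\rangle=\gamma\langle h,Pg\rangle\le\gamma\ell^{-1/2}\|h\|\|g\|.$$
This gives $\|h\|\le T_{\rm on}\|\varepsilon\|$.

For OFFTDC, put $m=m_h$. Under the probability $\nu h^2/\|h\|^2$ the function $q$ has mean $m$. Hence $\|(q-m)h\|\le\sigma(m)\|h\|$, and
$$m\|h\|^2=\langle(q-m)h,\varepsilon\rangle+\gamma\langle qh,Pg\rangle\le\|h\|\Big(\sigma(m)\|\varepsilon\|+\gamma\sqrt{m(\|h\|^2+\|\varepsilon\|^2)}\Big).$$
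Since $m>\gamma\sqrt m$, this forces $\varepsilon\ne0$. By the definition of $t(m)$, it gives $\|h\|/\|\varepsilon\|\le t(m)\le T_{\rm off}$.

*Step 5: an inequality for the constant $c$.* Write $m=m_*$, $\sigma=\sigma(m_*)$ and $T=T_{\rm sub}$. Put
$$\beta=\frac{T}{\sqrt{1+T^2}},\qquad\kappa=\frac{\sigma T}{\gamma\sqrt m}.$$
We claim that
$$(1-cz)^2+\kappa\gamma^2c^2z\ \le\ \frac1{\beta^{-2}+\kappa^{-1}}\qquad\text{for all }z\in[\ell,u]. \tag{13}$$

The function $\sigma(z)-T(z-\gamma\sqrt z)$ has its maximum value $0$ at the interior point $m$. Multiplying its value there by $\sigma$, and its derivative there by $2\sigma$, gives
$$\sigma^2=m\sigma T-\kappa\gamma^2m,\qquad \ell+u-2m=2\sigma T-\kappa\gamma^2.$$
Hence $\ell u=m(\ell+u)-m^2-\sigma^2=m(m+\sigma T)$. It follows that $1/c=m+\sigma T$ and $\kappa\gamma^2=2/c-\ell-u$. The left side of (13) is therefore
$$1-c^2\ell u-c^2(z-\ell)(u-z)\ \le\ 1-cm=\frac{\sigma T}{m+\sigma T}.$$
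On the other hand, $1/T=(m-\gamma\sqrt m)/\sigma$, so
$$\beta^{-2}+\kappa^{-1}=1+\frac{m-\gamma\sqrt m}{\sigma T}+\frac{\gamma\sqrt m}{\sigma T}=\frac{m+\sigma T}{\sigma T}.$$
This proves (13). Its right side is less than $\kappa$, so taking $z=u$ gives
$$\gamma c\sqrt u<1. \tag{14}$$
In particular, the series for the stationary trace converges in $L^2$.

*Step 6: SUBTD.* We use (13) as a dissipation inequality in the sense of Willems [16]. Fix $h=v^T\phi$. Put $x_n=v^Te_n$ and $y_n=\gamma cI_{n-1}x_{n-1}$, so that $x_n=h(X_n)+y_n$. By stationarity,
$$E[y_0^2]=E[y_1^2]=\gamma^2c^2E[q(X_0)x_0^2].$$
Using (13), and then the Cauchy–Schwarz inequality in $\mathbb R^2$,
$$E[(1-cq(X_0))^2x_0^2]+\kappa E[y_0^2]\le\frac{E[(h(X_0)+y_0)^2]}{\beta^{-2}+\kappa^{-1}}\le\beta^2\|h\|^2+\kappa E[y_0^2].$$
Thus $E[(1-cq(X_0))^2x_0^2]\le\beta^2\|h\|^2$.

For a function $g$ on $S$, let $F(h,g)=c\,E[I_0x_0(g(X_0)-\gamma g(X_1))]$. By stationarity again,
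$$F(h,g)=E[(cq(X_0)x_0-y_0)g(X_0)]=\langle h,g\rangle-E[(1-cq(X_0))x_0\,g(X_0)].$$
Therefore
$$|F(h,g)-\langle h,g\rangle|\le\beta\|h\|\|g\|. \tag{15}$$

Let $G=E[I_0e_0(\phi_0-\gamma\phi_1)^T]$. Taking $g=h$ in (15) gives $c\,v^TGv\ge(1-\beta)\|h\|^2$. So $G+G^T$ is positive definite, and (4) has a unique solution.

By the Bellman equation, (4) says that $F(h,g)=0$ for all $h\in\mathcal G$, where $g=V_{\theta_{\rm sub}}-V$. Write $g=h-\varepsilon$ as in Step 4. Then (15) gives $\|h\|^2\le\beta\|h\|\|g\|$, that is, $\|h\|\le T_{\rm sub}\|\varepsilon\|$. ∎

**Corollary 3.3.** *Let $\ell>\gamma^2$ and $D=(u-\ell)/\sqrt{(u-\gamma^2)(\ell-\gamma^2)}$. Then*
$$K_{\rm on}<K_{\rm off}\le\sqrt{u/\ell}\;K_{\rm on}<K_{\rm on}/\gamma,\qquad\frac{1+\gamma}2\,D\le T_{\rm sub}\le D.$$
*If $\gamma^2\ge1/2$, then $K_{\rm sub}<K_{\rm on}$.*

**Proof.** We have $t(m)>t(\ell)$ for $m$ slightly larger than $\ell$, because $\sigma$ has infinite slope at $\ell$. So $K_{\rm on}<K_{\rm off}$.

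Let $\|g\|_q^2=\langle qg,g\rangle$. By (11), $\|Pg\|_q\le\|g\|\le\ell^{-1/2}\|g\|_q$. The argument for ONTDC in Step 4 then shows that OFFTDC has factor at most $K_{\rm on}$ in the norm $\|\cdot\|_q$. Changing norms costs at most $\sqrt{u/\ell}<1/\gamma$.

Next,
$$\frac{\sigma(m)}{m-\gamma\sqrt m}=\Big(1+\frac\gamma{\sqrt m}\Big)\frac{\sigma(m)}{m-\gamma^2}.$$
The first factor lies in $[1+\gamma,2]$. The square of the second is a concave quadratic in $1/(m-\gamma^2)$, with maximum $D^2/4$.

Finally, if $\gamma^2\ge1/2$, then $u-\ell<u-\gamma^2\le\gamma^2$. Hence $D<T_{\rm on}$. ∎

### 3.3 Almost sure convergence proof of SUBTD

**Theorem 3.4.** *Consider the iterations (3), from any initial state and parameter. Assume that*

- *(i) the problem belongs to $\mathcal M$ and $\ell>\gamma^2$;*
- *(ii) the step-sizes are positive and non-increasing, with $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.*

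*Then $\theta_n\to\theta_{\rm sub}$ with probability one.*

No boundedness of the iterates is assumed. The proof is a standard Poisson equation argument, which we give in full.

**Proof.** *Averaging.* Let $\mathcal F_n$ be generated by the trajectory up to $X_n$. For $\psi:S\to\mathbb R$, let $x_0=\psi(X_0)$ and $x_n=\psi(X_n)+\gamma cI_{n-1}x_{n-1}$. By (14), $x_n$ is bounded in $L^2$.

Let $Y_n$ be a fixed function of the $n$-th transition, with finite conditional variance and $E[Y_n|\mathcal F_n]=y(X_n)$. The operator $Qg=\gamma c\,q\,Pg$ has maximum norm at most $\gamma cu<1$, so $g-Qg=y$ has a solution $g$. Put $\mu=\langle\psi,g\rangle$. By irreducibility, $\chi-P_b\chi=\psi g-\mu$ has a solution $\chi$. Define
$$U_n=(x_n-\psi(X_n))\,g(X_n)+\chi(X_n).$$
Then $E[U_{n+1}|\mathcal F_n]=x_n\,Qg(X_n)+P_b\chi(X_n)$. Consequently
$$x_nY_n-\mu=U_n-U_{n+1}+M_{n+1},$$
where $M_n$ is a martingale difference sequence, and $U_n$ and $M_n$ are bounded in $L^2$. The same identity for the stationary trace shows that $\mu$ is the stationary mean of $x_nY_n$.

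Almost surely, the series $\sum a(n)M_{n+1}$ and $\sum(a(n-1)-a(n))|U_n|$ converge, and $a(n)U_{n+1}\to0$. Summation by parts shows that $\sum a(n)(x_nY_n-\mu)$ converges almost surely.

*The recursion.* Put $\Delta_n=\theta_n-\theta_{\rm sub}$, $G_n=I_ne_n(\phi_n-\gamma\phi_{n+1})^T$ and $\zeta_n=I_n\delta_n(\theta_{\rm sub})e_n$. Then
$$\Delta_{n+1}=\Delta_n+a(n)(\zeta_n-G_n\Delta_n).$$
Write $|\cdot|$ for the Euclidean and operator norms. We have $|G_n|\le H_n$, where $H_n$ is the sequence $x_n$ for the constant function $\psi=2\max_s|\phi(s)|^2$. Let $H$ be its stationary mean. By the first part, the series
$$\sum a(n)\zeta_n,\qquad\sum a(n)(G_n-G),\qquad\sum a(n)(H_n-H)$$
converge almost surely. Fix a sample path on which they do.

Let $0<\eta\le1/(4H)$. Cut time into blocks $[n_j,n_{j+1})$ on which the sum of the step-sizes tends to $\eta$. Let $\omega_j=\max_{n_j\le n\le n_{j+1}}|\Delta_n-\Delta_{n_j}|$. For large $j$,
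$$\omega_j\le2\eta H(|\Delta_{n_j}|+\omega_j)+o(1),\qquad\text{so}\qquad\omega_j\le4\eta H|\Delta_{n_j}|+o(1).$$
Summing the recursion over the block gives
$$|\Delta_{n_{j+1}}|\le\big(|\mathrm{Id}-\eta G|+8\eta^2H^2+o(1)\big)|\Delta_{n_j}|+o(1).$$
Since $G+G^T$ is positive definite, $|\mathrm{Id}-\eta G|+8\eta^2H^2<1$ for small $\eta$. Hence $\Delta_{n_j}\to0$ and $\omega_j\to0$. ∎

### 3.4 Behaviour policies far from the target policy

For $\ell\le\gamma^2$, Theorem 3.2 rules out a guarantee in $L^2(\nu)$. In the maximum norm the price of sub-sampling is always finite, and it depends on $\ell$ and $u$ only through their ratio. Let $K^\infty_{\rm sub}$ be defined like $K_{\rm sub}$, with the maximum norm on both sides of (5).

**Theorem 3.5.** *For all $0<\ell<u\le1$,*
$$K^\infty_{\rm sub}=2+\frac{2\gamma\tau}{1-\gamma},\qquad\text{where }\tau=\frac{\sqrt u-\sqrt\ell}{\sqrt u+\sqrt\ell}.$$
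*For rules that receive the law of $(O_n,\rho_n)_{n\ge0}$, the best factor in this norm is $2$.*

As $\ell/u\to0$, the first expression tends to $2/(1-\gamma)$. This is the factor found in [11] for independent transitions with full support.

**Proof.** If $Z\in[\ell,u]$ has mean $m$, convexity gives
$$E\Big|\frac Zm-1\Big|\le\frac{2\sigma(m)^2}{m(u-\ell)}=\frac{2(\ell+u-m-\ell u/m)}{u-\ell}\le2\tau. \tag{16}$$
Equality holds if $Z\in\{\ell,u\}$ and $m=\sqrt{\ell u}$.

*Upper bound.* We use Robins' g-formula [17]. For $k\ge1$, let $\mathcal H_k$ be generated by $\phi_0,\dots,\phi_k,I_0,\dots,I_{k-1}$. Put
$$\bar q_k=E[I_k|\mathcal H_k]=E[q(X_k)|\mathcal H_k],\qquad W_0=1,\qquad W_k=W_{k-1}I_k/\bar q_k.$$
Let $E_x$ denote expectation given $\phi_0=x$ and $I_0=1$. Then $E_x[W_k]=1$. The rule returns
$$f(x)=\sum_{k\ge0}\gamma^kE_x[W_kR_k],$$
which involves only runs of retained transitions.

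By the Bellman equation we may replace $R_k$ by $V(X_k)-\gamma V(X_{k+1})$. Regrouping the terms gives
$$f(x)=E_x[V(X_0)]+\sum_{k\ge1}\gamma^kE_x\Big[W_{k-1}\Big(\frac{q(X_k)}{\bar q_k}-1\Big)V(X_k)\Big]. \tag{17}$$
For any $\theta$, write $V=V_\theta+\varepsilon$. The part $V_\theta$ contributes nothing to the sum, since $W_{k-1}V_\theta(X_k)$ is $\mathcal H_k$-measurable. Applying (16) conditionally on $\mathcal H_k$, we obtain
$$|f(x)-\theta^Tx|\le\Big(1+\frac{2\gamma\tau}{1-\gamma}\Big)\|\varepsilon\|_\infty.$$
The triangle inequality gives the stated factor. With the weights, the function (6) has factor at most $2$.

*Lower bound.* As before we may assume $u<1$. Take the path of Step 1 with the extreme choice and $m=\sqrt{\ell u}$. At node $J$ only, change the probability of type $1$ to a small $\eta>0$. Assumptions (A2) and (A4) still hold.

For $0\le j\le J$, put $\varepsilon(j,1)=1$ and $\varepsilon(j,2)=-1$. Let $\bar\varepsilon_j$ be the mean of $\varepsilon(j,\cdot)$ with weights proportional to $\nu(j,i)q_i$. For $j<J$, the equality case of (16) gives
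$$\sum_ip_i\varepsilon(j,i)-\bar\varepsilon_j=\sum_ip_i\,|1-q_i/m|=2\tau.$$
Let $b_0=0$ and $b_j=\gamma(b_{j-1}+2\tau)$. Define $\phi(j)=b_j-\bar\varepsilon_j$ and $V=\phi+\varepsilon$, with $\phi=V=0$ at $\partial$.

The mean of $V(j,\cdot)$ with weights proportional to $\nu(j,i)q_i$ is $b_j=\gamma\Gamma_jV$. So (A1) and (A3) hold. Moreover $\|V-\phi\|_\infty=1$, and
$$V(J,1)=b_J-\bar\varepsilon_J+1\ \longrightarrow\ 2+\frac{2\gamma\tau}{1-\gamma}\qquad(\eta\to0,\ J\to\infty).$$
Theorem 3.1 gives the lower bound.

With $q_1=q_2=\ell$, $p_i=1/2$ and $\tau$ replaced by $0$, the same example makes $\rho_n$ a function of $O_n$. This gives the lower bound $2$ with weights. ∎

**Remark 1.** Our rules see states only through their features, as ONTDC and OFFTDC do. Seeing the names of the states does not improve $K_{\rm sub}$ or $K_{\rm sub}^\infty$ at any fixed sample size $n$. To see this, replace every state of the path by $N>n$ copies, entered uniformly at random, and name the $2N$ states of each node by a random permutation.

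If copies were drawn without replacement, the names would be independent of the types and observations given the nodes. The two problems would then still produce the same data. Drawing with replacement changes the law by at most $n^2/N$ in total variation. So for every estimate $f\circ\phi$ based on $n$ transitions, some sign and naming make the error at least $\|V\|$ with probability at least $1/2-n^2/N$. Large state spaces are used in a similar way in [10].

**Remark 2.** In $L^p(\nu)$, $1\le p<\infty$, the threshold for $K_{\rm sub}$ moves from $\gamma^2$ to $\gamma^p$. In the $k$-th term of (17), we have $|q/\bar q_k-1|\le u/\ell$. Also, $E_x[W_{k-1}\,\cdot\,]$ is a probability with density at most $\ell^{-k}$ with respect to the law given $\phi_0=x$. By Jensen's inequality, that term has norm at most $(u/\ell)(\gamma\ell^{-1/p})^k\|\varepsilon\|_p$. So the factor is finite if $\ell>\gamma^p$.

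If $\ell<\gamma^p$, take the path of Step 2 with $m\le\gamma^p$. Then $m^{-j}|\phi(j)|^p$ is non-decreasing. Letting $J\to\infty$ and then $T\to\infty$ shows that the factor is infinite.

**Remark 3.** The restriction to deterministic targets, which [1] notes for sub-sampling, applies to every rule without weights. Take states $s=\pm1$ drawn independently and uniformly, $\phi\equiv1$, and actions $a=\pm1$. Let the target be uniform, and let $\pi_b(a|s)=(1+\eta as)/2$ with $0<\eta<1$. Let the rewards be $\pm1$, with mean $as$ in one problem and mean $\eta$ in another. The observations have the same law in both. The value functions are $0$ and $\eta/(1-\gamma)$, and both lie in $\mathcal G$. So no finite factor is possible.

## 4 Numerical illustrations

The following rounded values come from the formulas above. No simulation is involved.

| $\gamma$ | $[\ell,u]$ | $K_{\rm on}$ | $K_{\rm off}$ | $K_{\rm sub}$ | $c$ | $K^\infty_{\rm sub}$ |
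|---|---|---|---|---|---|---|
| 0.5 | [0.5, 1] | 1.41 | 1.80 | 1.38 | 1.23 | 2.34 |
| 0.9 | [0.9, 1] | 3.16 | 3.32 | 1.24 | 1.035 | 2.47 |
| 0.99 | [0.99, 1] | 10.00 | 10.05 | 1.23 | 1.003 | 2.50 |
| 0.9 | [0.1, 0.2] | $\infty$ | $\infty$ | $\infty$ | – | 5.09 |

The first three rows have $\ell=\gamma$ and $u=1$. Along this family $K_{\rm on}=(1-\gamma)^{-1/2}$ diverges as $\gamma\to1$, while $K_{\rm sub}\to\sqrt{3/2}$ by Corollary 3.3. Knowing which retained transitions were consecutive can thus be worth arbitrarily more than knowing the one-step weights. For $u=1$ the trace of SUBTD is bounded, by (14). As $\gamma\to0$, both $K_{\rm off}$ and $K_{\rm sub}$ tend to the classical Kantorovich constant $(\ell+u)/(2\sqrt{\ell u})$.

In Baird's example as run in [1], $q$ is the same in all states. Both o.d.e.s of OFFTDC are then those of ONTDC multiplied by $q$. At the level of the o.d.e.s, the difference in speed seen there is a change of step-size. The two solutions can differ only when $q$ varies with the state.

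## 5 Conclusion

We found the exact worst-case price of sub-sampling. Among methods that treat transitions one at a time, neither the ONTDC solution nor the OFFTDC solution can be improved, and weighting gains less than a factor $1/\gamma$ whenever a guarantee exists. Among methods that use the trajectory, weighting gains exactly the factor $K_{\rm sub}$. An on-line algorithm of linear complexity attains this factor whenever it is finite.

These results concern the quality of the limit. It remains to find the best trade-off between the approximation factor and the variance at a finite sample size. It is also open whether the maximum norm factor of Theorem 3.5 can be attained at linear cost.
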